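# A Short Proof of the Ascent Theorem for Mutual Angular Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual angular regularizer (MAR) scores the components of a latent variable model by the mean of their pairwise angles minus a multiple of the variance. Because it is non-smooth, Xie, Deng and Xing optimize a surrogate built from the Gram determinant. Their main theorem on this method states that a small projected gradient step on the surrogate does not decrease the MAR. Their argument takes two auxiliary theorems and five lemmas. We give a half-page proof that uses none of them and yields a strict inequality wherever the gradient exists. Every angle $\theta$ grows at the same positive multiple of $\cot\theta$, and the theorem follows because the cotangent is nonnegative and decreasing on $(0,\pi/2]$. We also show, with four vectors, that the auxiliary theorem on the variance is false as stated, so the new proof closes a gap in the original one.

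## 1. Introduction

A latent variable model (LVM) describes data through a set of component vectors, and it wastes capacity when several of them point in nearly the same direction. The mutual angular regularizer [1, 2] discourages this by rewarding pairwise angles that are both large and even. Since the regularizer is not smooth, the algorithm of [1] follows the gradient of a lower bound. In general, raising a lower bound need not raise the function above it. The method is therefore justified by an *ascent theorem* [1, Theorem 2], which says that the gradient of this particular bound also improves the regularizer.

The proof in [1] meets three difficulties. 1) The gradient is described through a different orthogonal decomposition for each component, so each pair of components acquires its own constants. 2) The angle is not differentiable at an orthogonal pair, so such pairs are expanded separately. 3) The variance is required to be monotone on its own. This leads to sorting the angles, interpolating through a chain of auxiliary sequences, and treating equal angles by a matrix inversion.

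In this paper we remove all three. First, one row operation gives all the information needed about the gradient, with a single constant. Second, inner products between distinct components change only at second order before normalization, so orthogonal pairs need no special care. Third, the mean gains at first order, so it is enough that the variance does not grow at first order.

Our contributions are the following:

- We prove the ascent theorem in full, with strict inequality and for every weight on the variance, using only multiplicativity of the determinant and Taylor's formula.
- We give a counterexample to the variance theorem [1, Theorem 4], on which the original proof depends, and prove a corrected version.

Section 2 discusses earlier work. Section 3 states and proves the theorem, Section 4 examines the variance, and Section 5 concludes.

## 2. Related Works

**Diversity-Promoting Regularization.** Zou and Adams [3] used determinantal priors to diversify the components of LVMs. Xie, Deng and Xing [2] introduced the MAR for restricted Boltzmann machines. Xie [4] applied diversity regularization to distance metric learning, and Xie, Zhu and Xing [5] developed Bayesian versions. The paper [1] also contains generalization bounds for neural networks, which appeared earlier in [6]. They are independent of the ascent theorem and are not treated here.

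**The Ascent Theorem.** To our recollection, the surrogate and a first form of the theorem already occur in [2]. We compare with the proof in [1, Section 3.4 and Appendix A], and we know of no simpler one. Several of our ingredients come from there. Its Lemma 2 shows that the gradient with respect to one component is orthogonal to the other components. Its Lemma 4 obtains a growth rate $(l_ik_i+l_jk_j)\cot\theta_{ij}$, with constants $l_i,k_i$ attached to the components. Its variance argument rests on the idea that small angles grow faster than large ones, and uses a common multiple of the cotangent without showing that these prefactors agree. A matrix form of Eq. (2) below also appears there, but only for equal angles. What we add is to derive the whole theorem from that identity, and to bypass monotonicity of the variance.

**Classical Tools.** Eq. (1) below is an instance of Jacobi's formula for the derivative of a determinant. The sign of the covariance in Eq. (5) is an instance of Chebyshev's sum inequality [7]. We derive both where they are used.

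## 3. Gradient Ascent with Mutual Angular Regularization

We first fix the definitions, then state and prove the theorem.

### 3.1 Mutual Angular Regularizer

Let $K\ge2$. As in [1], let $\mathbf A\in\mathbb R^{K\times D}$ have linearly independent rows $\mathbf a_1,\dots,\mathbf a_K$ of unit length. (This matrix is called $\widetilde{\mathbf A}$ there.) The non-obtuse angles are

$$
\theta_{ij}=\arccos|\mathbf a_i\cdot\mathbf a_j|\in(0,\pi/2],\qquad i\ne j .
$$

Write $\langle\cdot\rangle$ for the average over all pairs $i\neq j$. For a fixed weight $\gamma\ge0$, the mean, the variance and the regularizer are

$$
\Psi(\mathbf A)=\langle\theta\rangle,\qquad
\Pi(\mathbf A)=\big\langle(\theta-\langle\theta\rangle)^2\big\rangle,\qquad
\Omega(\mathbf A)=\Psi(\mathbf A)-\gamma\,\Pi(\mathbf A).
$$

### 3.2 Optimization

Let $d=\det(\mathbf A\mathbf A^{\mathsf T})$ be the Gram determinant of the components. The surrogate is

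$$
\Gamma(\mathbf A)=g(d),\qquad g(x)=\arcsin\sqrt x-\Big(\frac\pi2-\arcsin\sqrt x\Big)^2 .
$$

We do not use the fact that it is a lower bound. We need only that

$$
g'(x)=\frac{1+2\arccos\sqrt x}{2\sqrt{x(1-x)}}>0\qquad(0<x<1).
$$

Let $\mathbf G$ be the gradient of $\Gamma$ at $\mathbf A$, with rows $\mathbf G_i$, and let $\mathcal P$ rescale each row to unit length. A step of size $\eta$ produces

$$
\mathbf A_\eta=\mathcal P(\mathbf A+\eta\mathbf G).
$$

The eigenvalues of $\mathbf A\mathbf A^{\mathsf T}$ are positive and sum to $K$. By the AM–GM inequality, $0<d\le1$, with $d=1$ exactly when the rows are orthonormal. In that case $\Omega$ is already at its maximum $\pi/2$, and the gradient does not exist because $g$ has infinite slope at $1$. If one takes each $\mathbf G_i$ to be a nonnegative multiple of $\mathbf a_i$ there, in line with [1, Lemma 2], then $\mathbf A_\eta=\mathbf A$ and $\Omega$ is unchanged. Every other case is covered by Theorem 1.

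**Theorem 1** (ascent theorem; [1, Theorem 2] with strict inequality). *Suppose the rows of $\mathbf A$ are not orthonormal. For each $\gamma\ge0$ there is $\tau>0$ such that $\Omega(\mathbf A_\eta)>\Omega(\mathbf A)$ for all $\eta\in(0,\tau)$.*

Intuitively, to first order the step lengthens all components equally and leaves their mutual inner products alone. Normalization then shrinks every cosine by one common factor, and this opens the smallest angles most.

### 3.3 Proof

Throughout, $\mathbf A$ and $\gamma$ are fixed, $\eta\to0^+$, and $\delta_{ij}$ is the Kronecker delta.

*The gradient.* Replacing $\mathbf a_i$ by $\mathbf a_i+\varepsilon\mathbf a_j$ multiplies $\mathbf A$ on the left by a matrix of determinant $1+\varepsilon\delta_{ij}$. It therefore changes $\Gamma$ to $g\big((1+\varepsilon\delta_{ij})^2d\big)$. Differentiating at $\varepsilon=0$ gives

$$
\mathbf G_i\cdot\mathbf a_j=c\,\delta_{ij},\qquad c=2d\,g'(d)>0. \tag{1}
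$$

Hence, for all $i$ and $j$,

$$
(\mathbf a_i+\eta\mathbf G_i)\cdot(\mathbf a_j+\eta\mathbf G_j)
=\mathbf a_i\cdot\mathbf a_j+2c\eta\,\delta_{ij}+\eta^2\,\mathbf G_i\cdot\mathbf G_j. \tag{2}
$$

*The angles.* Let $\theta_{ij}(\eta)$ be the angles of $\mathbf A_\eta$. By Eq. (2) and the inequality $\big||x+y|-|x|\big|\le|y|$, every pair $i\ne j$, orthogonal or not, satisfies

$$
\cos\theta_{ij}(\eta)=\frac{|\mathbf a_i\cdot\mathbf a_j|+O(\eta^2)}{1+2c\eta+O(\eta^2)}=(1-2c\eta)\cos\theta_{ij}+O(\eta^2).
$$

The function $\arccos$ is smooth near $\cos\theta_{ij}\in[0,1)$, and its derivative at that point is $-1/\sin\theta_{ij}$. So

$$
\theta_{ij}(\eta)=\theta_{ij}+2c\eta\cot\theta_{ij}+O(\eta^2). \tag{3}
$$

*The mean and the variance.* Put $\mu=\langle\theta\rangle\in(0,\pi/2]$. Substituting Eq. (3) into the definitions gives

$$
\Psi(\mathbf A_\eta)=\Psi(\mathbf A)+2c\eta\,\langle\cot\theta\rangle+O(\eta^2), \tag{4}
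$$

$$
\Pi(\mathbf A_\eta)=\Pi(\mathbf A)+4c\eta\,\big\langle(\theta-\mu)(\cot\theta-\cot\mu)\big\rangle+O(\eta^2). \tag{5}
$$

In Eq. (5) we replaced the constant $\langle\cot\theta\rangle$ by $\cot\mu$, which is allowed because $\langle\theta-\mu\rangle=0$. The cotangent is decreasing, so each product $(\theta_{ij}-\mu)(\cot\theta_{ij}-\cot\mu)$ is at most $0$. Therefore

$$
\lim_{\eta\to0^+}\frac{\Omega(\mathbf A_\eta)-\Omega(\mathbf A)}{\eta}\;\ge\;2c\,\langle\cot\theta\rangle\;>\;0,
$$

where the last inequality holds because all angles lie in $(0,\pi/2]$ and at least one is acute. The difference quotient is thus positive on some interval $(0,\tau)$. ∎

### 3.4 Extensions

**The Mean Alone.** Taking $\gamma=0$ gives the theorem on the mean [1, Theorem 3].

**Other Surrogates.** The only property of $g$ that we used is $g'(d)>0$. Theorem 1 therefore also holds for gradient steps on $\det(\mathbf A\mathbf A^{\mathsf T})$ and on $\log\det(\mathbf A\mathbf A^{\mathsf T})$.

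**Tangential Gradients.** By Eq. (1), the part of $\mathbf G_i$ tangent to the sphere is $\mathbf G_i-c\,\mathbf a_i$. A step of size $\eta<1/c$ in these directions, followed by normalization, gives $\mathbf A_{\eta/(1-c\eta)}$. So Theorem 1 holds for this reading of the gradient as well.

## 4. Case Study: Equal Angles

In [1], the ascent theorem is deduced from the claim that $\Pi(\mathbf A_\eta)\le\Pi(\mathbf A)$ for all small $\eta>0$ [1, Theorem 4]. The next result shows that the claim needs an extra hypothesis. It plays no part in the proof of Theorem 1.

**Theorem 2.** *(a) If the angles of $\mathbf A$ are not all equal, then $\Pi(\mathbf A_\eta)<\Pi(\mathbf A)$ for all sufficiently small $\eta>0$.*

*(b) There is an $\mathbf A\in\mathbb R^{4\times4}$ with linearly independent unit rows such that $\Pi(\mathbf A_\eta)>\Pi(\mathbf A)$ for all sufficiently small $\eta>0$.*

**Proof.** (a) Some $\theta_{ij}$ differs from $\mu$, and the cotangent is strictly decreasing. Hence the coefficient of $\eta$ in Eq. (5) is negative.

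(b) Consider

$$
\mathbf M=\frac13\begin{pmatrix}3&-1&1&1\\-1&3&1&1\\1&1&3&1\\1&1&1&3\end{pmatrix},
\qquad
\mathbf M^{-1}=\frac38\begin{pmatrix}5&3&-2&-2\\3&5&-2&-2\\-2&-2&4&0\\-2&-2&0&4\end{pmatrix}.
$$

The leading principal minors of $3\mathbf M$ are $3,8,16,32$, so $\mathbf M$ is positive definite. Let $\mathbf A=\mathbf M^{1/2}$. Its rows are independent unit vectors, and all its angles equal $\arccos\frac13$. Thus $\Pi(\mathbf A)=0$.

Since $\mathbf A$ is square, Eq. (1) gives $\mathbf G=c(\mathbf A^{\mathsf T})^{-1}$, and so $\mathbf G\mathbf G^{\mathsf T}=c^2\mathbf M^{-1}$. Put $t=c\eta$. By Eq. (2), the Gram matrix of $\mathbf A+\eta\mathbf G$ is $\mathbf M+2t\mathbf I+t^2\mathbf M^{-1}$. For $0<t\le\frac12$ this yields

$$
\cos\theta_{12}(\eta)=\frac{\frac13-\frac98t^2}{1+2t+\frac{15}8t^2}
\;<\;\frac{\frac13}{1+2t+\frac32t^2}=\cos\theta_{34}(\eta).
$$

Two angles now differ, so $\Pi(\mathbf A_\eta)>0$. ∎

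The step of [1] that fails is the inference from equal non-obtuse angles to equal inner products, since the signs may differ. Theorem 1 is unaffected, because the first-order gain in the mean outweighs this higher-order growth of the variance.

The example also shows that $\tau$ must be allowed to depend on $\gamma$. For a fixed small $\eta$, the value $\Omega(\mathbf A_\eta)$ tends to $-\infty$ as $\gamma\to\infty$, while $\Omega(\mathbf A)=\arccos\frac13$ for every $\gamma$.

## 5. Conclusions

We have proved the ascent theorem from the single expansion $\theta\mapsto\theta+2c\eta\cot\theta+O(\eta^2)$. One row operation takes the place of Lemmas 1 and 2 of [1]. Eq. (3) takes the place of Lemmas 3 and 4 and the case split between them. The sign of one product takes the place of Lemma 5 and the sorting argument. Equal angles, where the original argument breaks down, need no separate treatment.
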